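# Sharp Worst-Case Learning Deadlines for the Two-Power Replay Critic of Predefined-Time Integral Reinforcement Learning: A Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-power replay critic of predefined-time integral reinforcement learning meets its deadline through a gain computed from $k$ stored regressors. The available formula is a positive power of $k$ divided by the smallest eigenvalue of their Gram matrix. This paper asks which properties of the stored data actually determine the learning time. For zero Bellman residual, $N$ weights and $k\ge2N$, the worst-case time over stacks with Gram matrix at least $G$ is the sum of the $\min\{N,1+\ln k\}$ largest eigenvalues of $G^{-1}$, up to constants depending only on the two exponents. The trace of the inverse Gram matrix gives a deadline that does not involve $k$, and the best dimension-free constant in this bound is found for arbitrary online regressors. When the larger exponent is at most three, the worst case over stacks of any size with a prescribed singular-value bound is exactly $N$ times the scalar settling time. The upper bounds yield smaller learning gains and extend to practical convergence under bounded residuals.

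## I. Introduction

Predefined-time learning turns a settling-time estimate into a design rule, so any slack in the estimate is paid for in adaptation gain. When the learning law reuses recorded data, the estimate also tells the designer which data to keep. Its dependence on the replay stack should therefore be the true one.

Concurrent learning replaces persistent excitation by a rank condition on stored regressors [1], and experience replay brings this idea to integral reinforcement learning (IRL) [2]. For linear updates the guaranteed rate is set by the smallest singular value $\sigma_{\min}$ of the stack, which recording algorithms accordingly maximize [3]. Combining a power below one with a power above one gives fixed-time convergence [4], with a scalar settling time that is known exactly [5]. Fixed- and predefined-time laws with recorded data have been developed for identification [6] and for critic learning [7]–[9]. Vu and Doan [7], who credit Kokolakis et al. for choosing a critic gain from a deadline, apply two powers $0<\gamma_1<1<\gamma_2$ to each finite-window residual. For gain $\alpha_c$ and zero residual, their Theorem 2 bounds the learning time by

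$$
\frac{T_\gamma\,k^{\kappa}}{\alpha_c\,\sigma_{\min}^2},\qquad 
\kappa:=\frac{(1-\gamma_1)(\gamma_2-1)}{2(\gamma_2-\gamma_1)},\tag{1}
$$

where $T_\gamma$ is the scalar settling time. This is the closest earlier result. For a related flow on graphs, the gain in [10, Theorem 6] grows linearly with the number of edges.

Formula (1) has an odd consequence. Storing one more window, without changing $\sigma_{\min}$, raises the required gain. One might suspect that $k^\kappa$ is an artifact and that $\sigma_{\min}$ alone sets the deadline, as it sets the rate of a linear update. The factor is indeed an artifact, but the second guess is false. A two-power critic can be forced to learn its weakly excited directions one after another, so that their learning times add. A stack of size $k$ can do this to about $\ln k$ directions and no more.

There are three contributions. First, an explicit deadline is derived from the largest eigenvalues of the inverse Gram matrix. It never exceeds (1), grows at most logarithmically in $k$, and is bounded by a multiple of the trace. Second, this deadline is converted into critic gains for zero and for bounded residuals. Third, matching lower bounds are proved for zero residual. They give the worst-case order for every Gram lower bound when $k\ge2N$, the optimal constants in the trace and logarithmic bounds for arbitrary online regressors, and, when $\gamma_2\le3$, the exact worst case for a given $\sigma_{\min}$ and unrestricted $k$. All results concern the critic; no claim is made about the plant state.

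**Notation:** The Euclidean norm is $\|\cdot\|$, and $\succeq$ is the semidefinite order. For real $s$, $\lceil s\rfloor^{r}:=|s|^r\operatorname{sgn}s$ and $s_+:=\max\{s,0\}$. The symbols $\lfloor s\rfloor$ and $\lceil s\rceil$ denote the floor and the ceiling.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Fix $0<\gamma_1<1<\gamma_2$, let $p:=1+\gamma_1$ and $q:=1+\gamma_2$, and define

$$
\psi(s):=\lceil s\rfloor^{\gamma_1}+\lceil s\rfloor^{\gamma_2},\qquad 
\chi(s):=s\psi(s)=|s|^p+|s|^q .
$$

Inverses of $\chi$ and $\chi'$ are taken on $[0,\infty)$. With $A:=(\gamma_2-1)/(\gamma_2-\gamma_1)$ and $B:=1-A$, the beta integral gives, as in [5],

$$
T_\gamma:=\int_0^\infty\frac{ds}{\psi(s)}=\frac{\pi}{(\gamma_2-\gamma_1)\sin\pi A},\qquad
K_\gamma:=2\int_0^\infty\frac{ds}{\chi'(s)}=\frac{2T_\gamma}{p^Aq^B}.\tag{2}
$$

The function $\chi(s)/s^2$ decreases on $(0,s_*]$ and increases on $[s_*,\infty)$, where $s_*:=(B/A)^{1/(\gamma_2-\gamma_1)}$. Its minimum is $c_\gamma:=A^{-A}B^{-B}$.

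Since $Ap+Bq=2$, the arithmetic–geometric mean inequality gives $1<p^Aq^B<2$. Also $\psi\le2$ on $[0,1]$. Hence

$$
\tfrac12\le T_\gamma<K_\gamma<2T_\gamma,\qquad c_\gamma>1.\tag{3}
$$

Two analytic facts are needed. If $f$ is an increasing bijection of $[0,\infty)$, then Tonelli's theorem, applied to $1/f(r)=\int_{f(r)}^\infty z^{-2}dz$, gives

$$
\int_0^\infty\frac{r\,dr}{f(r)}=\frac12\int_0^\infty\frac{f^{-1}(z)^2}{z^2}\,dz.\tag{4}
$$

If $h$ is locally absolutely continuous on $[0,\infty)$ and $h(0)=0$, Hardy's inequality [11, Theorem 327] states that

$$
\int_0^\infty\frac{h(z)^2}{z^2}\,dz\le4\int_0^\infty h'(z)^2\,dz.\tag{5}
$$

### B. Critic-Error Dynamics

In [7] the value function is approximated by $\hat W^\top\phi(x)$ with $\hat W\in\mathbb R^N$. A reinforcement window with feature increment $\Delta\phi$ supplies the regressor $\Delta\phi/(1+\|\Delta\phi\|^2)$. The current window gives $\omega_0(t)$, and the stored windows give the *stack* $\Omega=[\omega_1\ \cdots\ \omega_k]\in\mathbb R^{N\times k}$.

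Throughout, the stack has rank $N$ and is held fixed, and time is counted from the instant it becomes available. The update of [7] gives, for the weight error $w:=W^*-\hat W$,

$$
\dot w=-\alpha_c\sum_{i=0}^k\omega_i\,\psi(\omega_i^\top w-\epsilon_i),\tag{6}
$$

where $\epsilon_i$ is the normalized Bellman–Isaacs residual at the ideal weight $W^*$.

The signals $\omega_0$ and $\epsilon_i$ are only assumed measurable and bounded. The upper bounds below therefore apply to any such signals that the closed loop produces. Since $\psi$ is increasing, the distance between two solutions of (6) is nonincreasing, so solutions are unique in forward time.

**Definition 1 (Worst-case learning times).** Let all $\epsilon_i=0$ and $\alpha_c=1$. Then $T(\Omega)$ is the supremum, over $w(0)$ and $\omega_0(\cdot)$, of the time at which $w$ reaches zero. The same supremum with $\omega_0\equiv0$ is $T_{\rm rep}(\Omega)$.

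For a general gain both times are divided by $\alpha_c$. Thus $T(\Omega)/T_W$ is the smallest gain that meets a horizon $T_W$ for every initial error and every online regressor.

**Definition 2 (Spectral sum).** For $G\succ0$, let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $G^{-1}$, and set $\tau_j:=0$ for $j>N$. For $\nu\ge0$, define

$$
S_G(\nu):=\int_0^\nu\tau_{\lceil s\rceil}\,ds .
$$

This is the sum of the $\nu$ largest $\tau_j$, interpolated linearly. It is nondecreasing and concave in $\nu$, and $S_G(\nu)\le\min\{\nu\tau_1,\operatorname{tr}G^{-1}\}$. By monotonicity of eigenvalues, $G'\succeq G$ implies $S_{G'}\le S_G$.

**Remark 1 (Scaling).** Let $\rho>0$. If $w(t)$ solves (6) with zero residual, then $w(\rho^2t)/\rho$ solves it for the stack $\rho\Omega$ and the online regressor $\rho\omega_0(\rho^2t)$. Both learning times therefore scale as $\rho^{-2}$, as does the inverse Gram matrix.

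## III. Spectral Deadline Certificate

Define the replay dissipation and two associated profiles by

$$
D(w):=\sum_{i=1}^k\chi(\omega_i^\top w),\qquad 
F(r):=\min_{\|w\|=r}D(w),\qquad 
R(z):=\max_{D(w)\le z}\|w\| .
$$

The function $D$ is continuous, coercive and strictly increasing along rays. Hence $F$ is an increasing bijection of $[0,\infty)$, and $R=F^{-1}$.

**Lemma 1 (Exact worst-case time of a stack).** Every stack satisfies

$$
T(\Omega)=\int_0^\infty\frac{r\,dr}{F(r)}=\frac12\int_0^\infty\frac{R(z)^2}{z^2}\,dz.\tag{7}
$$

*Proof.* The two integrals agree by (4). For $r=\|w\|$, one has $r\dot r=-D(w)-\chi(\omega_0^\top w)\le-F(r)$. Separating variables bounds $T(\Omega)$ by the first integral. The reverse inequality is proved in Appendix A. ∎

The last expression in (7) is linear in $R^2$. A splitting of $\|w\|^2$ therefore produces a splitting of the deadline. The next two lemmas estimate the two parts.

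**Lemma 2 (Size-independent estimate).** For $\beta\in[0,\infty)^k$, let

$$
h_\beta(z):=\max\Big\{\sum_i\beta_i|y_i|:\ y\in\mathbb R^k,\ \sum_i\chi(y_i)\le z\Big\}.
$$

Then

$$
\frac12\int_0^\infty\frac{h_\beta(z)^2}{z^2}\,dz\le K_\gamma\|\beta\|^2.\tag{8}
$$

For $\beta_i=i^{-1/2}$, the ratio of the two sides tends to one as $k\to\infty$.

*Proof.* Zero entries of $\beta$ may be discarded, and the case $\beta=0$ is trivial. For $J>0$, define $y_i(J)>0$ by $\chi'(y_i(J))=\beta_iJ$, and let $z(J):=\sum_i\chi(y_i(J))$. The map $J\mapsto z(J)$ is an increasing diffeomorphism of $(0,\infty)$.

By convexity of $\chi$, the vector $y(J)$ maximizes $J\sum_i\beta_i|y_i|-\sum_i\chi(y_i)$. Hence $h_\beta(z(J))=\sum_i\beta_iy_i(J)$. Since $z'(J)=J\sum_i\beta_iy_i'(J)$, it follows that $h_\beta'(z(J))=1/J$. Therefore

$$
\int_0^\infty h_\beta'(z)^2dz
=\sum_i\beta_i\int_0^\infty\frac{y_i'(J)}{J}\,dJ
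=\sum_i\beta_i^2\int_0^\infty\frac{ds}{\chi'(s)}
=\frac{K_\gamma}{2}\|\beta\|^2 .
$$

The function $h_\beta$ is increasing, is $C^1$ on $(0,\infty)$, and tends to zero at the origin. Thus (5) applies and gives (8). The last assertion is proved in Appendix B. ∎

**Lemma 3 (Logarithmic estimate).** For $1/k\le\ell\le1$, let $g_\ell(z)$ be the largest norm of a vector $y\in\mathbb R^k$ with $\sum_i\chi(y_i)\le z$ and $\max_iy_i^2\le\ell\|y\|^2$. Then

$$
\frac12\int_0^\infty\frac{g_\ell(z)^2}{z^2}\,dz\le T_\gamma+\frac{\ln(k\ell)}{2c_\gamma}.\tag{9}
$$

*Proof.* Let $\|y\|=r$ and $\max_iy_i^2\le\ell r^2$. We show that $\sum_i\chi(y_i)\ge f(r)$, where

$$
f(r):=\begin{cases}
\chi(\sqrt\ell\,r)/\ell,& r\le s_*/\sqrt\ell,\\
c_\gamma r^2,& s_*/\sqrt\ell\le r\le s_*\sqrt k,\\
k\,\chi(r/\sqrt k),& r\ge s_*\sqrt k .
\end{cases}
$$

In the first range, $|y_i|\le\sqrt\ell\,r\le s_*$, and $\chi(s)/s^2$ decreases on $(0,s_*]$. In the second range, use $\chi(s)\ge c_\gamma s^2$.

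For the third range, let $Q(u):=\chi(\sqrt u)=u^{p/2}+u^{q/2}$. Its second derivative changes sign once, from negative to positive. The nonnegative function $Q(u)-c_\gamma u$ vanishes at $s_*^2$, so $Q'(s_*^2)=c_\gamma$ and $Q''(s_*^2)\ge0$. The function equal to $c_\gamma u$ on $[0,s_*^2]$ and to $Q$ afterwards is therefore a convex minorant of $Q$. Jensen's inequality for this minorant gives $\sum_iQ(y_i^2)\ge kQ(r^2/k)$.

The function $f$ is an increasing bijection, so $g_\ell\le f^{-1}$. By (4), the left side of (9) is at most

$$
\int_0^\infty\frac{r\,dr}{f(r)}=\int_0^{s_*}\frac{ds}{\psi(s)}+\frac{\ln\sqrt{k\ell}}{c_\gamma}+\int_{s_*}^\infty\frac{ds}{\psi(s)},
$$

which is the right side of (9). ∎

**Theorem 1 (Spectral deadline).** Let $\Omega$ be a stack, let $G=\Omega\Omega^\top$, and set

$$
\ell:=\max_{1\le i\le k}\omega_i^\top G^{-1}\omega_i\le1,\qquad 
H:=T_\gamma+\frac{\ln(k\ell)}{2c_\gamma}.
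$$

*(i) All exponents:*

$$
T(\Omega)\le K_\gamma\,S_G\!\left(\frac{H}{K_\gamma}\right)
\le\min\left\{K_\gamma\operatorname{tr}G^{-1},\ \frac{H}{\sigma_{\min}^2(\Omega)}\right\}.\tag{10}
$$

*(ii) Exponents with $\gamma_2\le3$:* In addition, $T(\Omega)\le NT_\gamma/\sigma_{\min}^2(\Omega)$.

*Proof.* The numbers $\ell_i:=\omega_i^\top G^{-1}\omega_i$ are the diagonal entries of the orthogonal projection onto $E:=\operatorname{range}\Omega^\top$. Hence

$$
0\le\ell_i\le1,\qquad\sum_i\ell_i=N,\qquad y_i^2\le\ell_i\|y\|^2\quad(y\in E).\tag{11}
$$

In particular, $\ell\ge1/k$.

*(i)* Let $y=\Omega^\top w$. The singular value decomposition provides orthonormal vectors $v_1,\dots,v_N\in\mathbb R^k$ with $\|w\|^2=\sum_j\tau_j(v_j^\top y)^2$. We cut this spectrum at a level $\vartheta\ge0$, as in the standard variational formula for Ky Fan norms.

Let $P$ be the matrix with rows $\sqrt{(\tau_j-\vartheta)_+}\,v_j^\top$, and let $\beta_i$ be the norm of its $i$th column. Then $\|\beta\|^2=\sum_j(\tau_j-\vartheta)_+$, and

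$$
\|w\|^2\le\|Py\|^2+\vartheta\|y\|^2\le\Big(\sum_i\beta_i|y_i|\Big)^2+\vartheta\|y\|^2 .
$$

Together with (11), this gives $R^2\le h_\beta^2+\vartheta g_\ell^2$. Lemmas 1–3 yield

$$
T(\Omega)\le K_\gamma\sum_j(\tau_j-\vartheta)_++H\vartheta .
$$

For $\nu=H/K_\gamma$ and $\vartheta=\tau_{\lfloor\nu\rfloor+1}$, the right side equals $K_\gamma S_G(\nu)$. The second inequality in (10) follows because $\tau_1=\sigma_{\min}^{-2}(\Omega)$.

*(ii)* Let $f_E(r)$ be the minimum of $\sum_i\chi(y_i)$ over $y\in E$ with $\|y\|=r$. For a minimizer, the Cauchy–Schwarz inequality gives

$$
r^4\le f_E(r)\sum_{y_i\ne0}\frac{y_i^4}{\chi(y_i)} .
$$

Since $p<q\le4$, the function $s^4/\chi(s)$ increases on $(0,\infty)$. By (11),

$$
\int_0^\infty\frac{r\,dr}{f_E(r)}
\le\sum_{\ell_i>0}\int_0^\infty\frac{\ell_i^2\,r\,dr}{\chi(\sqrt{\ell_i}\,r)}
=\sum_i\ell_iT_\gamma=NT_\gamma .
$$

Finally, $f_E$ is increasing, so $F(r)\ge f_E(\sigma_{\min}(\Omega)r)$. Lemma 1 completes the proof. ∎

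**Remark 2 (Comparison with the power-law certificate).** Since $\sin\pi A\le\pi\min\{A,B\}$,

$$
2\kappa T_\gamma=\frac{\pi AB}{\sin\pi A}\ge\max\{A,B\}\ge A^AB^B=\frac1{c_\gamma}.
$$

Hence $H\le T_\gamma(1+\kappa\ln k)\le T_\gamma k^\kappa$, and the last inequality is strict for $k\ge2$. Thus (10) improves on (1) for every stack with at least two samples. Its trace bound also cannot increase when a sample is added.

## IV. Predefined-Time Critic Gain

Residuals are handled by the following variant of [7, Lemma 5], in which the loss of dissipation is adjustable.

**Lemma 4 (Adjustable perturbation bound).** For $\theta\in(0,1)$ and $s,\epsilon\in\mathbb R$,

$$
s\,\psi(s-\epsilon)\ge(1-\theta)^{\gamma_2}\chi(s)-2\chi(\epsilon/\theta).
$$

*Proof.* If $|\epsilon|\le\theta|s|$, then $s-\epsilon$ has the sign of $s$ and modulus at least $(1-\theta)|s|$. The left side is then at least $(1-\theta)^{\gamma_2}\chi(s)$.

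Otherwise $\chi(s)\le\chi(\epsilon/\theta)$, so the right side is at most $-\chi(\epsilon/\theta)$. The left side is negative only when $s$ lies between $0$ and $\epsilon$, and it is then at least $-\chi(\epsilon)\ge-\chi(\epsilon/\theta)$. ∎

**Theorem 2 (Gain selection).** Let $T_W>0$, and let $\bar T$ be any upper bound on $T(\Omega)$ supplied by Theorem 1.

*(i) Zero residual:* If all $\epsilon_i=0$ and $\alpha_c\ge\bar T/T_W$, then $w(t)=0$ for $t\ge T_W$.

*(ii) Bounded residual:* Suppose that $|\epsilon_i(t)|\le\bar\epsilon$ for $i=0,\dots,k$, with $\bar\epsilon>0$. Choose $\theta\in(0,1)$, and let

$$
\alpha_c\ge\frac{\bar T}{(1-\theta)^qT_W},\qquad 
z_0:=\frac{2(k+1)\chi(\bar\epsilon/\theta)}{\theta(1-\theta)^{\gamma_2}} .
$$

Then, for every initial error and every online regressor,

$$
\|w(t)\|\le\frac{\min\{z_0^{1/p},\ (z_0/c_\gamma)^{1/2}\}}{\sigma_{\min}(\Omega)},\qquad t\ge T_W.\tag{12}
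$$

*Proof.* Part (i) follows by rescaling time. For (ii), apply Lemma 4 to each of the $k+1$ terms of $w^\top\dot w$, and drop the online dissipation. With $r=\|w\|$,

$$
r\dot r\le-\alpha_c(1-\theta)^{\gamma_2}\big(F(r)-\theta z_0\big).
$$

If $r\ge R(z_0)$, then $F(r)\ge z_0$, and therefore $r\dot r\le-\alpha_c(1-\theta)^qF(r)$. The ball of radius $R(z_0)$ is thus forward invariant, and by (7) it is reached by time $T_W$.

For $y=\Omega^\top w$, one has $D(w)\ge\sum_i|y_i|^p\ge\|y\|^p$ and $D(w)\ge c_\gamma\|y\|^2$. Since $\|y\|\ge\sigma_{\min}(\Omega)\|w\|$, the radius $R(z_0)$ is at most the right side of (12). ∎

**Remark 3 (Cost of robustness).** In [7], allowing a residual multiplies the gain by more than four. Here the multiplier $(1-\theta)^{-q}$ can be made arbitrarily close to one, at the price of a larger terminal ball.

## V. Sharpness of the Learning Deadline

The lower bounds come from stacks in which each direction holds the next one away from zero until it has itself almost converged.

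**Lemma 5 (Relay stacks).** Let $G\succ0$, $1\le m\le N$ and $0<s_-<s_+$. Put $a:=s_+/s_-$, choose an integer $b>a^2$, and let $\delta:=a/\sqrt b$. There is a stack with $N-m+\sum_{j=0}^{m-1}b^j$ columns such that

$$
G\preceq\Omega\Omega^\top\preceq\Big(\frac{1+\delta}{1-\delta}\Big)^2G,\qquad
T_{\rm rep}(\Omega)\ge(1-\delta)^2\,S_G(m)\int_{s_-}^{s_+}\frac{ds}{\psi(s)}.\tag{13}
$$

*Proof.* After an orthogonal change of coordinates, $G=\operatorname{diag}(1/\tau_j)$. For $1\le j\le m$, define

$$
n_j:=b^{m-j},\qquad u_j:=\frac{w_j}{\sqrt{\tau_jn_j}},\qquad y_j:=u_j-au_{j-1},\qquad u_0:=0 .
$$

Let $\Omega_0$ contain $n_j$ copies of the regressor representing the linear form $w\mapsto y_j$. For each $j>m$, add one regressor representing $w\mapsto w_j/\sqrt{\tau_j}$.

*Gram matrix.* Put $v_j:=w_j/\sqrt{\tau_j}$ and $v_0:=0$. Then $\|v\|^2=w^\top Gw$, and $\sqrt{n_j}\,y_j=v_j-\delta v_{j-1}$ for $j\le m$. The triangle inequality gives

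$$
(1-\delta)\|v\|\le\|\Omega_0^\top w\|\le(1+\delta)\|v\|.\tag{14}
$$

*Positivity.* With $\alpha_c=1$, zero residual and $\omega_0\equiv0$, equation (6) gives

$$
\tau_j\dot u_j=-\psi(y_j)+\frac ab\,\psi(y_{j+1}),\qquad 1\le j\le m,\quad y_{m+1}:=0.\tag{15}
$$

Consequently,

$$
\dot y_j=-\Big(\frac1{\tau_j}+\frac{a^2}{b\tau_{j-1}}\Big)\psi(y_j)+\frac{a}{b\tau_j}\psi(y_{j+1})+\frac a{\tau_{j-1}}\psi(y_{j-1}),
$$

where terms containing $\tau_0$ are omitted. Start from $y_1(0)=s_+$ and $y_j(0)=0$ for $j\ge2$.

Replace $y_{j\pm1}$ by their positive parts in this system. Any solution of the modified system has $\dot y_j>0$ whenever $y_j<0$, so it remains nonnegative. It therefore solves the original system. By forward uniqueness, $y_j(t)\ge0$ for all $j$ and all $t\ge0$.

*Sequential convergence.* Positivity gives $u_j\ge au_{j-1}\ge0$, and hence $y_j\le u_j$. By (15),

$$
\tau_j\dot u_j\ge-\psi(u_j).
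$$

Let $I:=\int_{s_-}^{s_+}ds/\psi(s)$. The last inequality shows that $u_j$ needs at least time $\tau_jI$ to fall from $s_+$ to $s_-$.

Put $t_j:=I\sum_{l\le j}\tau_l$, with $t_0=0$. If $u_j(t_{j-1})\ge s_+$, then $u_j(t_j)\ge s_-$. For $j<m$, this gives $u_{j+1}(t_j)\ge as_-=s_+$. Since $u_1(0)=s_+$, induction yields $u_m(t_m)\ge s_->0$. Thus $T_{\rm rep}(\Omega_0)\ge I\,S_G(m)$.

By (14) and Remark 1, the stack $\Omega=\Omega_0/(1-\delta)$ satisfies (13). ∎

For $G\succ0$, let $\mathcal T(G,k)$ and $\mathcal T_{\rm rep}(G,k)$ be the suprema of $T(\Omega)$ and $T_{\rm rep}(\Omega)$ over stacks with at most $k$ columns and $\Omega\Omega^\top\succeq G$. The value $k=\infty$ allows any finite number of columns. The richness condition of [7] is the case $G=\sigma^2I_N$.

**Theorem 3 (Sharp worst-case laws for zero residual).**

*(i) Finite stacks:* For every $G\succ0$ and every $k\ge2N$,

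$$
\tfrac1{80}\,S_G(1+\ln k)\le\mathcal T_{\rm rep}(G,k)\le\mathcal T(G,k)\le K_\gamma\,S_G(1+\ln k).\tag{16}
$$

In particular, for $G=\sigma^2I_N$ both times have order $\min\{N,1+\ln k\}/\sigma^2$.

*(ii) Stacks of unrestricted size:* For every $G\succ0$,

$$
T_\gamma\operatorname{tr}G^{-1}\le\mathcal T_{\rm rep}(G,\infty)\le\mathcal T(G,\infty)\le K_\gamma\operatorname{tr}G^{-1}.\tag{17}
$$

If $\gamma_2\le3$, then

$$
\mathcal T_{\rm rep}(\sigma^2I_N,\infty)=\mathcal T(\sigma^2I_N,\infty)=\frac{NT_\gamma}{\sigma^2}.\tag{18}
$$

*(iii) Optimal constants with the online term:* Over stacks of all dimensions and sizes,

$$
\sup_\Omega\frac{T(\Omega)}{\operatorname{tr}\big((\Omega\Omega^\top)^{-1}\big)}=K_\gamma.\tag{19}
$$

Over stacks with $k$ columns and any dimension $N\le k$,

$$
\frac{\ln k}{2c_\gamma}\le\sup_\Omega\sigma_{\min}^2(\Omega)\,T(\Omega)\le\frac{\ln k}{2c_\gamma}+T_\gamma.\tag{20}
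$$

*Proof.* By (3), $H/K_\gamma\le1+\ln k$. All the upper bounds then follow from Theorem 1 and the monotonicity of $S_G$. It remains to prove the lower bounds.

*(i)* Apply Lemma 5 with $s_-=1/2$, $s_+=1$ and $b=16$. Then $\delta=1/2$, and the integral in (13) is at least $1/4$. Choose

$$
m':=1+\lfloor\log_{17}(k/2)\rfloor,\qquad m:=\min\{N,m'\}.
$$

Since $\sum_{j<m}16^j\le17^{m-1}\le k/2$ and $N\le k/2$, the stack has at most $k$ columns. Its replay-only time is at least $S_G(m)/16=S_G(m')/16$.

Moreover, $1+\ln k<1+\ln2+m'\ln17<5m'$. Concavity gives $S_G(1+\ln k)\le5S_G(m')$, which proves (16).

*(ii)* Take $m=N$ in Lemma 5. Let $b\to\infty$, and then let $s_-\to0$ and $s_+\to\infty$. The lower bound in (13) tends to $T_\gamma\operatorname{tr}G^{-1}$. For $G=\sigma^2I_N$ and $\gamma_2\le3$, it matches Theorem 1(ii).

*(iii)* Let $N=k$, $\beta_i=i^{-1/2}$ and $v=\beta/\|\beta\|$. For $\eta>0$, take

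$$
\Omega=\big(vv^\top+\eta(I_k-vv^\top)\big)^{-1/2}.
$$

The inverse Gram matrix has trace $1+(k-1)\eta$. The vector $y=\Omega^\top w$ ranges over all of $\mathbb R^k$, and $\|w\|\ge|v^\top y|$. Hence $R\ge h_\beta/\|\beta\|$. Let $\eta\to0$ and then $k\to\infty$. Lemma 1 and the last assertion of Lemma 2 give (19).

For (20), take $\Omega=I_k$. For $0\le r\le s_*\sqrt k$, choose a vector of norm $r$ with $\lfloor r^2/s_*^2\rfloor$ entries equal to $s_*$ and at most one further nonzero entry. That entry has modulus below $s_*$, so $F(r)\le c_\gamma(r^2+s_*^2)$. By Lemma 1,

$$
T(I_k)\ge\int_0^{s_*\sqrt k}\frac{r\,dr}{c_\gamma(r^2+s_*^2)}=\frac{\ln(k+1)}{2c_\gamma}.
$$

This proves (20). ∎

**Remark 4 (Exact online data can delay learning).** With zero residual, the online term makes a nonpositive contribution to $\frac{d}{dt}\|w\|^2$, so it appears only to help. However, $T_{\rm rep}(I_k)=T_\gamma$ because the coordinates decouple, whereas $T(I_k)\to\infty$. The online term can turn the error toward directions that the stack corrects slowly at the current error size.

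**Remark 5 (Realization by window data).** The normalization in [7] forces $\|\omega_i\|\le1/2$. By Remark 1, this restriction on the stored and online regressors does not affect (19) or (20). Relay stacks with $\delta\le1/2$ satisfy it whenever $G\preceq I_N/36$.

Such relay stacks also arise from exact Bellman data. Their $N$ distinct regressors can be written as $z_j/(1+\|z_j\|^2)$ with linearly independent $z_j$. Take $N$ windows with distinct nonzero endpoints on an optimal trajectory along which the value function $V^*$ strictly decreases. Define $W^*\ne0$ by $W^{*\top}z_j=\Delta V_j^*$, and set

$$
\phi=\frac{W^*}{\|W^*\|^2}V^*+\phi_\perp .
$$

Here $\phi_\perp$ is smooth, orthogonal to $W^*$ and zero near the origin. It is chosen so that its $j$th increment is the component of $z_j$ orthogonal to $W^*$. Then $V^*=W^{*\top}\phi$ and $\Delta\phi_j=z_j$.

Storing these windows with the multiplicities of Lemma 5 gives the relay stack with zero residual. If the state rests at the origin during learning, then $\omega_0\equiv0$. The basis is tailored to the example, and no lower bound is claimed for a prescribed basis.

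## VI. Numerical Illustration

The manipulator study in [7] uses $(\gamma_1,\gamma_2)=(0.5,2)$, $N=20$ and $k=200$. For these exponents,

$$
\kappa=\tfrac16,\qquad T_\gamma\approx2.418,\qquad K_\gamma\approx2.559,\qquad c_\gamma\approx1.890 .
$$

The two ends of (17) thus differ by less than six percent for every $G$.

The table lists the value of $\alpha_cT_W\sigma_{\min}^2$ that each certificate requires for zero residual, using the least favorable value $\ell=1$. The entries are evaluations of the formulas, not simulations. The last column uses an illustrative spectrum.

| $k$ | Bound (1) | Bound (10), any spectrum | Bound (10), $\tau_j=\tau_1/j^2$ |
|---|---|---|---|
| $200$ | 5.85 | 3.82 | 2.87 |
| $10^4$ | 11.23 | 4.86 | 3.13 |
| $10^6$ | 24.18 | 6.07 | 3.31 |

At $k=200$, the certified gain falls by more than a third with no additional information about the data.

## VII. Discussion

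In the language of experimental design, maximizing $\sigma_{\min}$ is E-optimal recording, while minimizing $\operatorname{tr}G^{-1}$ is A-optimal recording. Theorem 3 places the worst-case criterion for the two-power critic between them. Up to constants, it becomes A-optimality once $\ln k$ is comparable to $N$.

Changing the scalar nonlinearity does not remove the effect. The proof of Lemma 5 uses only that $\psi$ is continuous, odd and strictly increasing. No such function, applied sample by sample, gives a deadline that depends on $\sigma_{\min}$ alone, uniformly in $N$ and $k$.

Coupling the samples does remove it. Following the norm-scaling idea of [12], the law $\dot w=-\Omega y\,\psi(\|y\|)/\|y\|$ with $y=\Omega^\top w$ satisfies $r\dot r\le-\chi(\sigma_{\min}r)$. It therefore settles within $T_\gamma/\sigma_{\min}^2$. By (18), for $\gamma_2\le3$ and unrestricted stack size, the worst case of the samplewise law is exactly $N$ times this value.

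One constant remains undetermined. The proof of (19) uses the online term. Without that term, the best constant in the trace bound is shown only to lie in $[T_\gamma,K_\gamma]$.

## VIII. Conclusion

For zero residual and $k\ge2N$, the worst-case learning time of the two-power replay critic is, up to constants, the sum of the time constants of its $\min\{N,1+\ln k\}$ least excited directions. Hardy's inequality gives a certificate independent of the stack size, and relay stacks show that these time constants can really add. The resulting gains are smaller than those of the power-law rule and require no change to the update law.

## Appendix A: Lower Bound in Lemma 1

Fix $0<r_-<r_+$ and $\eta>0$. The function $(r,n)\mapsto r/D(rn)$ is bounded and uniformly continuous for $r\in[r_-,r_+]$ and $\|n\|=1$.

Partition $[r_-,r_+]$ finely. On each cell, choose a direction that minimizes $D$ at the left endpoint, and join consecutive directions smoothly over intervals of small total length. If $N=1$, take $n\equiv1$, since $D$ is even. This gives a $C^1$ unit-vector function $n(r)$ with

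$$
\int_{r_-}^{r_+}\frac{r\,dr}{D(rn(r))}\ge\int_{r_-}^{r_+}\frac{r\,dr}{F(r)}-\eta .
$$

Let $r(t)$ decrease from $r_+$ to $r_-$ according to $r\dot r=-(1+\eta)D(rn(r))$, and define

$$
w:=rn(r),\qquad v:=-\dot w-\sum_{i=1}^k\omega_i\psi(\omega_i^\top w).
$$

Then $v^\top w=\eta D(w)>0$. Set

$$
\omega_0:=\frac{\chi^{-1}(v^\top w)}{v^\top w}\,v
$$

during this compact time interval, and $\omega_0:=0$ afterwards. This regressor is bounded and satisfies $\omega_0\psi(\omega_0^\top w)=v$ on the interval. Hence $w$ solves (6) there with zero residual and unit gain, without reaching zero. It follows that

$$
T(\Omega)\ge\frac1{1+\eta}\left(\int_{r_-}^{r_+}\frac{r\,dr}{F(r)}-\eta\right).
$$

Let $\eta\to0$, $r_-\to0$ and $r_+\to\infty$. ∎

## Appendix B: Sharpness in Lemma 2

Define the decreasing function $\xi(u):=(\chi')^{-1}(u^{-1/2})$ for $u>0$. One has $\xi(u)>s$ exactly when $u<\chi'(s)^{-2}$. Tonelli's theorem therefore gives

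$$
\int_0^\infty\chi(\xi(u))\,du=\int_0^\infty\frac{ds}{\chi'(s)}=\frac{K_\gamma}2,\qquad
\int_0^\infty\frac{\xi(u)}{\sqrt u}\,du=\int_0^\infty\frac{2\,ds}{\chi'(s)}=K_\gamma .
$$

Given $\eta\in(0,1)$, choose $M>1$ such that $\int_{1/M}^Mu^{-1/2}\xi(u)\,du\ge(1-\eta)K_\gamma$. Let $k>M^2$. For real $n\in[M,k/M]$, take $y_i=\xi(i/n)$. Comparing monotone sums with integrals yields

$$
\sum_{i=1}^k\chi(y_i)\le\frac{nK_\gamma}2,\qquad
\sum_{i=1}^k\frac{y_i}{\sqrt i}\ge\sqrt n\int_{1/n}^{k/n}\frac{\xi(u)}{\sqrt u}\,du\ge(1-\eta)K_\gamma\sqrt n .
$$

For $\beta_i=i^{-1/2}$ and $z=nK_\gamma/2$, this gives $h_\beta(z)^2\ge2(1-\eta)^2K_\gamma z$. Integrating over these values of $z$,

$$
\frac12\int_0^\infty\frac{h_\beta(z)^2}{z^2}\,dz\ge(1-\eta)^2K_\gamma\ln\frac{k}{M^2}.
$$

Since $\|\beta\|^2\le1+\ln k$, the claim follows by letting $k\to\infty$ and then $\eta\to0$. ∎
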